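# Pretraining on the Target Distribution Can Erase the Representation of a Two-Layer ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining should be safest when the source and target tasks are the same. Yet convergence guarantees for fine-tuning ask for a width that grows with the difficulty of the source data. We show that such a cost is necessary even for identical tasks. We use the two-layer model of Liu et al. (2019): $m$ ReLU units, Gaussian initialization of scale $\kappa$, fixed output signs, and gradient descent on the squared loss. For any small $p$, we construct a high-dimensional, ill-conditioned, linearly separable distribution with three properties over an explicit range of widths. 1) Pretraining converges linearly to zero loss, and leaves *every* hidden unit inactive on a $1-2p$ fraction of that same distribution. 2) Fine-tuning on $n_Q\ll1/p$ fresh examples has zero gradient. Training from scratch fits these examples and, for small $\kappa$, reaches test error at most $2p$ from a single one. 3) The failure persists until $m\kappa^2$ is within a logarithmic factor of $\|\Sigma_Q\|D^2$, where $\Sigma_Q$ is the second moment of the target inputs and $D$ bounds the distance moved in pretraining. Conversely, $m\kappa^2\gtrsim1+\|\Sigma_Q\|D^2$ guarantees convergence after any pretraining procedure. The two bounds match up to that logarithm when the target sample size, target conditioning and confidence level are fixed.

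## 1 Introduction

A pretrained network is useful only if it can still be trained. Liu et al. (2019) proved that this is the case for sufficiently wide two-layer ReLU networks. Their analysis of the gradient norm, of the convergence of fine-tuning, and of the fine-tuning distance requires the width to exceed a polynomial in the parameters of both datasets. Their experiments suggest that transfer is feasible when the two tasks agree in inputs and labels.

It is natural to hope that the source-dependent part of the width is only needed for dissimilar tasks. If both samples come from one distribution, fine-tuning is a warm start. A network that has fitted many examples would seem to be at least as ready for the next one as a random network.

We show that this hope is false. In our example the labels are noiseless, pretraining succeeds, and the target task can be learned from scratch. Nevertheless the pretrained hidden layer maps almost every fresh input to the zero vector. Both transfer protocols studied by Liu et al., fixed features and full fine-tuning, then fail. Replacing the output layer does not help.

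The example is not confined to small initial weights. The scale $\kappa\sqrt m$, whose growth usually signals lazy training (Chizat et al., 2019), can be arbitrarily large. The difficulty is to make gradient descent switch off units of *both* output signs on fresh inputs while it keeps fitting training inputs of the same kind. We do this with a few rare examples that exploit the kink of the ReLU.

Finally, we prove a matching sufficient condition. For a fixed target sample size, conditioning and confidence, the worst-case width cost of pretraining is $\|\Sigma_Q\|D^2/\kappa^2$ up to a logarithm. Assuming identical tasks does not lower it.

## 2 Related Work

Du et al. (2019) and Arora et al. (2019) analyzed gradient descent for this model near a random initialization. Liu et al. (2019) extended that analysis to fine-tuning. Their convergence theorem (Theorem 3 of their appendix) uses a width of $\kappa^{-2}$ times a polynomial containing the factor $n_P^8$. Shachaf et al. (2021) studied fine-tuning under similar width assumptions. These are sufficient conditions. Our upper bound adapts the argument of Du et al., and our main contribution is the lower bound.

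Ash & Adams (2020) observed that warm starts can hurt generalization, and Shin et al. (2024) explained this through noise memorization in an abstract model of feature learning. Inactive units are a known symptom of plasticity loss (Sokar et al., 2023; Lyle et al., 2024; Dohare et al., 2024). Nakatsuka & Kubo (2026) report runs in which most inputs eventually activate no unit. Hernandez-Garcia et al. (2026) report plasticity loss on stationary data, delayed by model size.

On the theoretical side, Joudaki et al. (2026) showed that frozen units form invariant manifolds, and Wang et al. (2026) constructed checkpoints at which training cannot progress. Springer et al. (2025) proved harmful overtraining for linear networks. Zhao et al. (2026) proved slow adaptation of SGD after pretraining in a two-unit ReLU network. We know of no earlier proof that gradient descent from a wide Gaussian initialization can fit its sample and erase its representation on the distribution it was trained on.

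As for techniques, Holzmüller & Steinwart (2022) separated fast and slow modes to prove a failure of gradient descent for ReLU networks. Units that come to rest at a kink appear in the study of orthogonal inputs by Boursier et al. (2022). We also use the familiar fact that the odd part of a bias-free two-layer ReLU network is linear (Basri et al., 2019).

## 3 Rare Examples Can Switch Off Every Unit

Let $n=n_P$ be the source sample size, $p,\delta\in(0,1/10]$ and $\theta\in(0,1)$. With $\epsilon$ a small absolute constant, put

$$N=\lceil 8\log(48/\delta)\rceil,\qquad M=\lceil 4n^2/\delta\rceil,\qquad \nu=\sqrt{\epsilon/n},\qquad \gamma=\epsilon p .$$

In $\mathbb R^{M+5}$ take orthonormal vectors $u_1,u_2,u_3,z_1,\dots,z_M$. In the plane orthogonal to them take unit vectors $b_1,b_2,b_3$ with sum zero, and set $d_j=\sqrt{1-\theta^2}\,b_j+\theta u_1$. Our distribution is the following mixture.

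| Type | Probability | Input | Label |
|---|---|---|---|
| Driver | $N/n$ for each of six points | $\pm d_j$ | $\pm1$ |
| Relay | $p$ | $c_Bz_t+\nu(u_2-u_1)$ | $+1$ |
| Bulk | $1-p-6N/n$ | $c_Cz_t+\nu(u_2-\frac34\gamma u_1+2yu_3)$ | $y$ |

The *index* $t\in[M]$ and the sign $y$ are uniform and independent. The positive constants $c_B,c_C$ normalize the inputs to unit length. Every label equals $\operatorname{sign}((u_1+2u_2+2u_3)^\top x)$.

The mechanism is informally as follows. Call a unit positive or negative according to its output sign.

**Drivers create a slow drift.** Since $d_1+d_2+d_3=3\theta u_1$, fitting the drivers requires a long movement along $u_1$. Positive units move forward and negative units move backward. This alone cannot switch off both kinds.

**Relays break the symmetry.** On a relay, the drift lowers positive units and raises negative ones, and the relay's residual holds its active units in place. Inactive positive units drift away and never feel this residual. Inactive negative units rise to the kink, where they do feel it. So a positive unit responds to about half of the relays, and a negative unit responds to all of them.

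**The bulk reads the difference.** The coefficient $3/4$ lies between $1/2$ and $1$, so both kinds of units eventually decrease on bulk inputs. A bulk *training* example protects itself through its private direction $z_t$. A fresh example has no such protection.

## 4 Theoretical Analysis

### 4.1 Setup

Following Liu et al. (2019), let $\sigma(t)=\max\{t,0\}$ and

$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad w_r(0)\sim\mathcal N(0,\kappa^2I),\quad a_r\sim\mathrm{unif}\{\pm1\},$$

with all parameters independent. Inputs have unit norm and labels lie in $[-1,1]$. The signs $a_r$ are fixed, and $W$ is trained by gradient descent with step size $\eta$ on $L(W)=\frac12\sum_i(y_i-f_W(x_i))^2$.

Pretraining runs for $K$ steps on $n_P$ i.i.d. examples from $P$ and returns $W(P)$. Fine-tuning starts from $W(P)$ and uses $n_Q$ independent examples from $Q$. We write $\Sigma_Q=\mathbb E_Q[xx^\top]$. For a set of inputs, the Gram matrix is

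$$H^\infty_{il}=x_i^\top x_l\ \Pr_{w\sim\mathcal N(0,I)}\{w^\top x_i\ge0,\ w^\top x_l\ge0\}.$$

Let $\lambda_P$ and $\lambda_Q$ be its least eigenvalues on the distinct source inputs and on the target inputs.

### 4.2 Erased Representations

**Theorem 1 (Failure of transfer between identical tasks).** *There is an absolute constant $C$ with the following property. Let $P=Q$ be the distribution of Section 3, put $\Lambda=\log\frac{mn_P}{\delta\theta}$, and suppose that*

$$pn_P\ge C\Lambda,\qquad \kappa\le\frac1{C\sqrt\Lambda},\qquad 0<\eta\le\frac1{Cn_P},\qquad C\Lambda\le\kappa\sqrt m\le\frac{p}{C\theta\sqrt{n_P\Lambda}}. \tag{1}$$

*With probability at least $1-\delta$, the following hold for all $K\ge 3/(\eta N\theta^2)$.*

*(a) The source loss is at most $CN\exp(-\eta N\theta^2K/2)$, and $\|W(P)-W(0)\|_F\le C/\theta$.*

*(b) Every coordinate of $W(P)^\top x$ is strictly negative for every bulk input $x$ whose index is absent from the source sample. These inputs have probability at least $1-2p$.*

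*With probability at least $1-2\delta-2pn_Q$, including the draw of the target sample, the following hold as well.*

*(c) Fine-tuning never changes the weights, and the target loss stays at $n_Q/2$.*

*(d) Training on the target sample from $W(0)$ brings every residual below $2(1-\eta/4)^k$ in absolute value after $k$ steps. If also $\kappa\le1/(Cn_P\sqrt\Lambda)$, the sign of the limiting network has test error at most $2p$, for any $n_Q\ge1$.*

By (b), the first-layer gradient on the target sample vanishes for every output layer and every differentiable loss. Any head on these features is constant on the inputs in (b), whose labels are balanced. Its test error is therefore at least $1/2-p$.

The next statement expresses $\theta$ through the quantities used in kernel analyses.

**Proposition 1 (Spectrum of the example).** *Under (1), $\|\Sigma_Q\|\le(6N+2)/n_P$. On the events of Theorem 1, $\lambda_Q\ge1/4$, $\lambda_P=\Theta(\theta^2)$, and $y_P^\top(H_P^\infty)^{-1}y_P=\Theta(\theta^{-2})$ on the distinct source inputs.*

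Taking $n_P$ of order $\Lambda/p$, fine-tuning can thus fail at width of order

$$\frac{p^3}{\lambda_P\,\kappa^2\Lambda^2}.$$

Polynomial dependence on $\lambda_P^{-1}$ and $\kappa^{-1}$ cannot be removed from the convergence theorem of Liu et al., even when $P=Q$ and $n_Q=1$. Condition (1) allows the polynomially small $\kappa$ and $\eta$ that they prescribe.

Drivers are repeated in an i.i.d. sample, which is why we define $\lambda_P$ on distinct inputs. If duplicates are deleted before pretraining, the full source Gram matrix is invertible, as Liu et al. assume. The same proof then applies with $N$ replaced by $1$ in (a) and in the bound on $K$.

### 4.3 When Is the Network Wide Enough?

**Theorem 2 (Trainability after arbitrary pretraining).** *Let $Q$ be any target distribution as in Section 4.1. Let $W(P)$ be obtained from the initialization by any procedure independent of the target sample. Fix $\kappa,\lambda\in(0,1]$, $\delta\in(0,1)$ and $D\ge0$. Suppose that, for a sufficiently large absolute constant $C'$,*

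$$m\kappa^2\ge C'\,\frac{n_Q^8}{\lambda^5\delta}\left(1+\|\Sigma_Q\|D^2\right),\qquad 0<\eta\le\frac{\lambda}{2n_Q^2}. \tag{2}$$

*Except with probability $\delta$, if $\lambda_Q\ge\lambda$ and $\|W(P)-W(0)\|_F\le D$, then the target residuals satisfy $\|e(k)\|\le(1-\eta\lambda/4)^k\|e(0)\|$ for all $k$.*

The source enters (2) only through $D$. The theorem makes no claim that pretraining itself converges. Its dependence on $\|\Sigma_Q\|D^2$ and $\kappa$ is nearly optimal.

**Corollary 1 (The threshold is sharp up to a logarithm).** *Fix $n_Q$ and $\delta\le1/10$. There is $A=A(n_Q,\delta)$ with the following property. Put $\Lambda_0=\log(mn_P/\delta)$ and suppose that $n_P\ge A\Lambda_0$, $\kappa\le1/(A\sqrt{\Lambda_0})$, $\kappa\sqrt m\ge A\Lambda_0$ and $0<\eta\le1/(An_P)$. Then there are a distribution $P=Q$ and a number $D$ such that*

$$m\kappa^2\ge\frac{\|\Sigma_Q\|D^2}{A\Lambda_0},$$

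*and the following holds with probability at least $1-4\delta$. We have $\lambda_Q\ge1/4$, pretraining converges to zero loss, and for all large $K$ we have $\|W(P)-W(0)\|_F\le D$ while fine-tuning makes no progress.*

## 5 Conclusion: The Price of a Warm Start

Equality of the source and target distributions does not make a pretrained representation usable. In the two-layer model, gradient descent can fit its sample and erase its features on nearly all other inputs, up to essentially the largest width that Theorem 2 permits.

The example needs an ill-conditioned source sample, input dimension of order $n_P^2/\delta$, and a target sample small enough to miss the rare examples. Its output layer is fixed during pretraining. It does not contradict the theorems of Liu et al., which assume larger widths, and we do not claim that their sample-based similarity measure $y_Q-y_{P\to Q}$ is small here. We have not determined the optimal powers of $n_Q$, $\lambda$ and $\delta$ in (2).

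## A Proofs of Theorems in Section 4

Write $\alpha=\kappa\sqrt m$ and $v_r=w_r/\kappa$, so that $f(x)=\frac\alpha m\sum_ra_r\sigma(v_r^\top x)$. Let $e_i=y_i-f(x_i)$, $h_{ri}=v_r^\top x_i$ and $\mathbb I_{ri}=\mathbb I\{h_{ri}\ge0\}$. One step of gradient descent is

$$v_r(k+1)=v_r(k)+\frac{\eta a_r}{\alpha}F_r(k),\qquad F_r=\sum_ie_i\mathbb I_{ri}x_i . \tag{3}$$

Let $\chi_{ri}\in[0,1]$ be the secant slope of $\sigma$ between $h_{ri}(k)$ and $h_{ri}(k+1)$. It equals $\mathbb I_{ri}$ when the gate does not change, and

$$e_i(k+1)=e_i(k)-\frac\eta m\sum_r\chi_{ri}F_r^\top x_i . \tag{4}$$

### A.1 Proof of Theorem 1

The proof has three parts. 1) We isolate a slow mode of the drivers. 2) We show that all other residuals follow this mode, first in a short fast phase and then forever. 3) We sum the resulting movement on a fresh input.

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute and do not depend on $\epsilon$ or $C$. We choose $\epsilon$ small, and then $C$ large in terms of $\epsilon$. Put $n=n_P$ and $S=\nu/(\theta\alpha)$. Condition (1) gives $6N+1\le pn$ and

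$$\theta\sqrt n\,\Lambda\le C^{-2},\qquad \Lambda/\alpha\le C^{-1},\qquad m\ge C\Lambda,\qquad \gamma S\ge\epsilon^{3/2}C\sqrt\Lambda . \tag{5}$$

We call relays and bulk examples *ordinary*. Two ordinary inputs with different indices satisfy $|x^\top x'|\le6\nu^2$. If one is a relay and the other is bulk, then $x^\top x'=\nu^2(1+\frac34\gamma)$.

#### A.1.1 The good event

Let $\mathcal X$ consist of the support of $P$ and the vectors $\pm b_j,u_1,u_2$, so $\log|\mathcal X|=O(\Lambda)$. With probability at least $1-\delta$, all of the following hold.

- **(G1)** Each driver has multiplicity $N_i\in[N/2,2N]$. The number $J$ of relays is within $\epsilon pn$ of $pn$. The ordinary examples have distinct indices.
- **(G2)** For all $r$ and all $x\in\mathcal X$, $|v_r(0)^\top x|=O(\sqrt\Lambda)$ and $|f_{W(0)}(x)|=O(\kappa\sqrt\Lambda)\le\epsilon$.
- **(G3)** For all $x,x'\in\mathcal X$, the fraction of units initially active on both is within $\epsilon$ of its expectation. At most $\epsilon m$ units have $|v_r(0)^\top x|\le\epsilon$.
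- **(G4)** Every unit has $h_{rj}(0)<-\epsilon$ on at least $0.45J$ relays.
- **(G5)** No training preactivation is ever exactly zero.

Item (G1) follows from Chernoff bounds and a collision probability of at most $n^2/(2M)\le\delta/8$. Items (G2) and (G3) follow from sub-Gaussian tails, Hoeffding's inequality and a union bound.

For (G4), the shared part of a relay contributes $O(\nu\sqrt\Lambda)\le\epsilon$ to the preactivation. Given the sample, the variables $v_r(0)^\top z_t$ are independent, and each is below $-3\epsilon$ with probability at least $0.48$. Hoeffding's inequality applies since $J\ge C\Lambda/2$.

Item (G5) holds almost surely. For each of the finitely many gate patterns, a gradient step is an affine map, and it is invertible because $\eta n<1$. So the law of every iterate is absolutely continuous.

We work on this event from now on.

#### A.1.2 The drivers

Let $e_A,y_A\in\mathbb R^6$ hold the residuals and labels of the six drivers, and let $\mathbf N=\operatorname{diag}(N_i)$. Use the norm $|q|^2=Nq^\top\mathbf N^{-1}q$, which is within a factor $\sqrt2$ of the Euclidean norm. Decompose orthogonally for this norm:

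$$\mathbf Ne_A=\beta y_A+q,\qquad \beta=\frac{y_A^\top e_A}{Z},\qquad Z=\sum_{i=1}^6\frac1{N_i}\in\Big[\frac3N,\frac{12}N\Big].$$

Define

$$\omega_k=3\nu\theta\beta_k,\qquad \mu=9\theta^2/Z\in[\tfrac34N\theta^2,\ 3N\theta^2].$$

By (G2), $Z\beta_0=6+O(\epsilon)$ and $|q_0|=O(N)$. In particular $\nu\theta N\le\omega_0=O(\nu\theta N)=O(\theta\sqrt n)$.

By (G5), each unit is active on exactly one of $\pm d_j$. So the drivers contribute

$$3\theta\beta\,u_1+\sum_{i\text{ driver}}q_i\mathbb I_{ri}x_i \tag{6}$$

to $F_r$. Let $G_r$ be the $u_1$-component of (6). Let $U_r=F_r^\top u_1$ and $U^*=\max_r|U_r|$, and let $\mathcal E$ be the largest absolute residual of an ordinary example. Then

$$G_r=3\theta\beta+O(\theta|q|),\qquad |U_r-G_r|\le\nu n\mathcal E . \tag{7}$$

Since $f(d_j)-f(-d_j)=\frac\alpha m\sum_ra_rv_r^\top d_j$ and $\sum_jd_j=3\theta u_1$, we have the exact recursion

$$\beta_{k+1}=\beta_k-\frac{3\eta\theta}{Z}\cdot\frac1m\sum_rU_r(k). \tag{8}$$

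**Lemma 1.** *If $\eta\theta\sum_{l\le k}U^*_l\le3$, then $\eta\sum_{l\le k}|q_l|=O(1)$ and*

$$|q_{k+1}|\le(1-\eta N/6)|q_k|+O(\eta N\theta U_k^*). \tag{9}$$

*Proof.* We use induction on $k$. Summing (9) over the earlier steps gives

$$\frac{\eta N}6\sum_{l<k}|q_l|+|q_k|\le|q_0|+O(N),$$

which proves the first claim.

Let $\bar b_i\in\{\pm b_j\}$ be the planar direction of driver $i$. By (6), $F_r^\top x_i=O(|q|+\theta U^*)$ on drivers. So up to time $k+1$, every driver preactivation is within $O(1/\alpha+\theta\sqrt\Lambda)<\epsilon$ of $v_r(0)^\top\bar b_i$. Equations (4) and (6) give

$$e_A(k+1)=e_A(k)-\eta\widetilde Hq_k+O(\eta\theta U_k^*),\qquad \widetilde H_{il}=(1-\theta^2)\,\bar b_i^\top\bar b_l\,\frac1m\sum_r\chi_{ri}\mathbb I_{rl}.$$

By (G3), $\widetilde H=H^\circ+O(\epsilon)$, where $H^\circ$ is the Gram matrix $H^\infty$ of the six vectors $\bar b_i$.

In angular order, $H^\circ$ is circulant with first row $(\frac12,\frac16,-\frac1{12},0,-\frac1{12},\frac16)$. Its eigenvalues are $\frac23,\frac34,\frac34,\frac5{12},\frac5{12},0$, and its kernel is spanned by the alternating vector $y_A$. Hence

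$$q^\top H^\circ q\ge\tfrac5{12}\min_t\|q-ty_A\|^2\ge\tfrac5{24}|q|^2 ,$$

and so $q^\top\widetilde Hq\ge|q|^2/5$. As $\eta N\le1/C$, it follows that $|q-\eta\mathbf N\widetilde Hq|\le(1-\eta N/6)|q|$. The vector $q_{k+1}$ is the orthogonal projection of $\mathbf Ne_A(k+1)$ away from $y_A$, which gives (9). ∎

#### A.1.3 Tracking a slow drift

For an ordinary training example $i$, write $F_r^\top x_i=e_i\mathbb I_{ri}+\xi_{ri}$, so that $\xi_{ri}$ collects the influence of all other examples. Let $\mathcal E^C$ be the largest absolute bulk residual. The inner products listed above give

$$\begin{aligned}&\text{relay:}&&|\xi_{ri}+\nu G_r|\le6\epsilon\mathcal E,\\ &\text{bulk:}&&\Big|\xi_{ri}+\tfrac34\gamma\nu G_r-\nu^2(1+\tfrac34\gamma)\sum_{j\text{ relay}}e_j\mathbb I_{rj}\Big|\le6\epsilon\mathcal E^C .\end{aligned} \tag{10}$$

The second line also holds for a bulk input $x$ with an unseen index, with $F_r^\top x$ in place of $\xi_{ri}$. Note that $\nu^2J=(1+O(\epsilon))\gamma$.

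The next lemma controls one residual even when few units are active and many cross the kink.

**Lemma 2.** *Suppose that*

$$h_r(k+1)=h_r(k)+\frac{\eta a_r}\alpha\big(e_k\mathbb I\{h_r(k)\ge0\}+\xi_r(k)\big),\qquad e_k=y-\frac\alpha m\sum_ra_r\sigma(h_r(k)).$$

*Let $c_k\in\mathbb R$, let $\tau_k>0$ be nonincreasing, and let $\phi,\ell>0$. Assume that for $k_0\le k<k'$:*

1. *$|\xi_r(k)+c_k|\le\tau_k$ for all $r$;*
2. *at least $\phi m$ units have $h_r(k)\ge\ell$;*
3. *$\eta(|e_k|+|c_k|+\tau_k)\le\min\{\tau_k,\alpha\ell/2\}$;*
4. *$|c_{k+1}-c_k|+5(\tau_k-\tau_{k+1})\le\eta\phi\tau_k$.*

*If $|e_{k_0}-c_{k_0}|\le2\tau_{k_0}$, then $|e_{k'}-c_{k'}|\le5\tau_{k'}$.*

*Proof.* Negating $a_r,y,\xi_r,c_k$ preserves the hypotheses, so it suffices to bound $e_{k'}-c_{k'}$ from above. Assume that it exceeds $2\tau_{k'}$, and let $l<k'$ be the last time with $e_l-c_l\le2\tau_l$. From time $l$ on, a step moves each $h_r$ by at most $\rho=\min\{\tau_l/\alpha,\ell/2\}$. Define

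$$\hat f_k=\frac\alpha m\Big(\sum_{a_r=1}\sigma(h_r(k))-\sum_{a_r=-1}\max\{h_r(k),\rho\}\Big).$$

Then $0\le(y-e_k)-\hat f_k\le\tau_l$.

For $l<k<k'$ we have $e_k+\xi_r(k)\ge\tau_k$. So active positive units rise, and active negative units fall, by at least $\eta\tau_k/\alpha$. An inactive positive unit contributes zero before the step. An inactive negative unit is at most $\rho$ after the step. Thus no term of $\hat f$ decreases. Each unit with $h_r\ge\ell$ stays at least $\rho$ and contributes its full movement. Hence $\hat f_{k+1}-\hat f_k\ge\eta\phi\tau_k$.

Also $e_{l+1}\le e_l+\tau_l$. Therefore

$$e_{k'}\le e_l+2\tau_l-\sum_{l<k<k'}\eta\phi\tau_k .$$

Using $\eta\phi\le1$ and condition 4,

$$e_{k'}-c_{k'}\le5\tau_l+\sum_{l\le k<k'}\big(|c_{k+1}-c_k|-\eta\phi\tau_k\big)\le5\tau_{k'} .\qquad∎$$

#### A.1.4 The fast phase

Let $k_1=2\lceil40\Lambda/\eta\rceil$.

**Lemma 3.** *Up to time $k_1$, we have $\mathcal E\le2$ and $\eta\theta\sum_lU_l^*\le\epsilon$. Preactivations on ordinary training inputs, and on bulk inputs with unseen indices, move by at most $\epsilon$. At time $k_1$,*

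$$Z\beta=6+O(\epsilon),\qquad |q|\le\epsilon\beta,\qquad \mathcal E^C=O(\gamma\omega),\qquad e_j=(1+O(\epsilon))\omega\ \text{ on relays}.$$

*Proof.* Suppose that up to time $k\le k_1$ we have $\mathcal E\le2$, $|\beta-\beta_0|\le\epsilon N$ and $|q|\le|q_0|+1$. This holds at $k=0$.

By (7) and (10), $U^*=O(\sqrt n)$ and $|\xi_{ri}|\le O(\omega_0)+6\epsilon\mathcal E$. So $\eta\theta\sum_lU_l^*=O(\theta\sqrt n\Lambda)\le\epsilon$. Up to time $k+1$, the preactivations in the statement move by $O(\Lambda/\alpha)\le\epsilon$.

By (G3), on each ordinary training input at least $m/3$ units stay active and at most $\epsilon m$ change their gate. Put $\phi_i=\frac1m\sum_r\chi_{ri}\mathbb I_{ri}\in[\frac13,1]$. For any real $c$, equation (4) reads

$$e_i(k+1)-c=(1-\eta\phi_i)(e_i(k)-c)-\frac\eta m\sum_r\chi_{ri}(\xi_{ri}+c\,\mathbb I_{ri}).$$

Since $\chi_{ri}(1-\mathbb I_{ri})$ vanishes unless the gate changes,

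$$|e_i(k+1)-c|\le(1-\eta/3)|e_i(k)-c|+\eta\big(\max_r|\xi_{ri}+c|+\epsilon|c|\big). \tag{11}$$

Now (11) with $c=0$, together with (8) and (9), gives

$$\begin{aligned}\mathcal E_{k+1}&\le(1-\eta/4)\mathcal E_k+O(\eta\omega_0),\\ |\beta_{k+1}-\beta_k|&=O(\eta N\theta\sqrt n),\\ |q_{k+1}|&\le(1-\eta N/6)|q_k|+O(\eta N\theta\sqrt n).\end{aligned}$$

By (5), these close the induction.

Over $k_1/2$ steps, the contractions gain a factor of at most $e^{-6\Lambda}$. This is negligible, because $\epsilon\gamma\omega_0\ge n^{-4}\theta\ge e^{-4\Lambda}$. So throughout the second half of the phase,

$$\mathcal E=O(\omega_0),\qquad |q|\le\epsilon\beta,\qquad \nu G_r=(1+O(\epsilon))\omega_0 .$$

There (10) gives $\xi_{rj}=-(1+O(\epsilon))\omega_0$ on relays and $|\xi_{ri}|\le O(\gamma\omega_0)+6\epsilon\mathcal E^C$ on the bulk. Iterating (11) over the second half, with $c=\omega_0$ on relays and $c=0$ on the bulk, proves the remaining claims. ∎

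#### A.1.5 The slow phase

**Lemma 4.** *There are absolute constants $C_1,C_2$ such that for all $k\ge k_1$,*

$$\beta_k>0,\qquad |q_k|\le\epsilon\beta_k,\qquad |e_j(k)-\omega_k|\le5C_1\epsilon\omega_k\ \text{ on relays},\qquad \mathcal E^C_k\le5C_2\gamma\omega_k . \tag{12}$$

*Proof.* By Lemma 3, for large $C_1,C_2$ this holds at $k_1$, even with $2$ in place of $5$. Suppose that it holds from $k_1$ to $k$.

For small $\epsilon$ we have $\mathcal E\le2\omega$ at these times. So (7) and (8) give

$$G_r,\,U_r=(1+O(\epsilon))\,3\theta\beta,\qquad \beta_{l+1}=\big(1-(1+O(\epsilon))\eta\mu\big)\beta_l . \tag{13}$$

These constants do not depend on $C_1,C_2$. Since $\beta_{k_1}/\mu=(2+O(\epsilon))/(3\theta^2)$, summation gives

$$\eta\theta\sum_{l\le k}U_l^*\le3,\qquad \frac\eta\alpha\sum_{k_1\le l\le k}\omega_l\le3S . \tag{14}$$

Lemma 1 therefore applies, and

$$|q_{k+1}|\le(1-\eta N/6)\epsilon\beta_k+O(\eta N\theta^2\beta_k)\le\epsilon\beta_{k+1}.$$

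By (10) and (13), enlarging $C_1,C_2$ if necessary,

$$|\xi_{rj}+\omega|\le C_1\epsilon\omega\ \text{ on relays},\qquad |\xi_{ri}|\le(6+30\epsilon C_2)\gamma\omega\le C_2\gamma\omega\ \text{ on the bulk}. \tag{15}$$

We apply Lemma 2 from time $k_1$ to time $k+1$. On relays take $(c,\tau)=(\omega,C_1\epsilon\omega)$, and on the bulk take $(c,\tau)=(0,C_2\gamma\omega)$. Condition 1 is (15).

For condition 2, (G2), Lemma 3 and (14) bound all ordinary training preactivations by $O(\sqrt\Lambda+S)=O(S)$. Also $|e_i|\le2\omega\le1/2$, so $|f(x_i)|\ge1/2$ and $\sum_r\sigma(h_{ri})\ge m/(2\alpha)$. Units below $\ell=1/(4\alpha)$ supply at most half of this lower bound. Hence condition 2 holds with

$$\phi=\Omega\big(1/(\alpha S)\big)=\Omega(\theta/\nu).$$

Condition 3 holds because $\eta\le\epsilon/6$ and $\omega=O(\theta\sqrt n)$. Condition 4 holds because $0\le\omega_l-\omega_{l+1}\le2\eta\mu\omega_l$ and

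$$\mu/\phi=O(N\theta\nu)=O(\theta\sqrt n)\le\epsilon/10 .$$

Lemma 2 now gives the last two bounds of (12) at time $k+1$. ∎

In particular, (13)–(15) hold at all times from $k_1$ on.

#### A.1.6 Proof of parts (a), (b) and (c)

We have $\eta\mu k_1=O(\Lambda N\theta^2)\le1$. So $K\ge3/(\eta N\theta^2)$ implies $K\ge k_1+1/(\eta\mu)$.

**Part (a).** By (12) and (13), the loss is

$$O(\beta_K^2/N+n\omega_K^2)=O(\beta_K^2/N)=O(N)\,e^{-\eta\mu K}.$$

Splitting $F_r$ into its planar, $u_1$ and remaining components gives $\|F_r\|=O(|q|+U^*+\sqrt n\,\mathcal E)$. By (3), Lemmas 1 and 3, and (14),

$$\|W(P)-W(0)\|_F\le\eta\sum_l\max_r\|F_r(l)\|=O\big(1+\theta^{-1}+\sqrt n\Lambda+\sqrt n\,\nu/\theta\big)=O(1/\theta).$$

**Part (b).** Define

$$s=\frac\eta\alpha\sum_{k_1\le l<K}\omega_l,\qquad Y_{rj}=\frac\eta\alpha\sum_{k_1\le l<K}e_j(l)\,\mathbb I_{rj}(l),\qquad Y_r=\frac1J\sum_{j\text{ relay}}Y_{rj}.$$

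By (13), $s\ge(1-e^{-2})\,\omega_{k_1}/(2\alpha\mu)\ge S/2$. By (12), $0\le Y_{rj}\le(1+O(\epsilon))s$.

Suppose that $a_r=1$. By (G4) and Lemma 3, the unit is inactive on at least $0.45J$ relays at time $k_1$. It stays inactive on them, since $\xi_{rj}<0$ by (15). Hence

$$Y_r\le0.6\,s .$$

Suppose that $a_r=-1$, and fix a relay $j$. A step from an active state changes $h_{rj}$ by $O(\epsilon\eta\omega_l/\alpha)$, by (12) and (15). A step from an inactive state ends below $2\eta\omega_l/\alpha\le1$. Considering the last inactive time, if there is one, we get $h_{rj}(K)\le O(\sqrt\Lambda+\epsilon s)$. On the other hand,

$$h_{rj}(K)=h_{rj}(k_1)-Y_{rj}+(1+O(\epsilon))s,\qquad |h_{rj}(k_1)|=O(\sqrt\Lambda).$$

By (5), it follows that

$$Y_r\ge0.9\,s .$$

Now let $x$ be a bulk input with an unseen index. Summing the second line of (10), and using (12) and (13), gives

$$\big(v_r(K)-v_r(k_1)\big)^\top x=a_r\gamma\big(Y_r-\tfrac34s+O(\epsilon s)\big)\le-\frac{\gamma s}{10}$$

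for both values of $a_r$. Since $v_r(k_1)^\top x=O(\sqrt\Lambda)$, the last inequality in (5) yields $v_r(K)^\top x<0$. These inputs have probability at least $1-p-6N/n-n/M\ge1-2p$.

**Part (c).** We may assume that $2pn_Q<1$, so that $n_Q\le n$. Except with probability $2pn_Q+\delta/8$, the target examples are all of the kind in (b) and have distinct indices. Then every gate and every output is zero on them, which proves (c).

#### A.1.7 Proof of part (d)

Train from $W(0)$ on this target sample. Now $|\xi_{ri}|\le6\epsilon\mathcal E$. As long as preactivations have moved by at most $\epsilon$, inequality (11) gives $\mathcal E_k\le2(1-\eta/4)^k$. This in turn bounds the movement on every bulk input by $O(1/\alpha)\le\epsilon$. By induction, both statements hold for all $k$, and the weights converge.

Put $\bar e_i=y_ie_i$. By (4),

$$\bar e_i(k+1)=(1-\eta\phi_i(k))\,\bar e_i(k)+O(\eta\epsilon\mathcal E_k),\qquad \phi_i(k)\in[\tfrac13,1].$$

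So $\bar e_i(k)=g_i(k)+\rho_i(k)$, where $g_i(k)=\bar e_i(0)\prod_{l<k}(1-\eta\phi_i(l))$ is positive and

$$\eta\sum_kg_i(k)\ge\tfrac12,\qquad \eta\sum_k|\rho_i(k)|=O(\epsilon).$$

Let $(x,y)$ be a bulk example whose index is absent from the target sample. Let $\chi_r$ be the secant slope of $\sigma$ between the initial and limiting preactivations of unit $r$ on $x$. Then

$$y\big(f_\infty(x)-f_{W(0)}(x)\big)=\sum_i(yy_i\,x^\top x_i)\cdot\frac1m\sum_r\chi_r\,\eta\sum_k\bar e_i(k)\,\mathbb I_{ri}(k).$$

Here $yy_i\,x^\top x_i\ge2\nu^2$. By (G3), at least $m/5$ units are always active on both $x$ and $x_i$. So each average over $r$ is at least $1/10-O(\epsilon)\ge1/20$. Consequently

$$yf_\infty(x)\ge\frac{n_Q\nu^2}{10}-O(\kappa\sqrt\Lambda)>0$$

when $\kappa\le1/(Cn\sqrt\Lambda)$. Such examples have probability at least $1-2p$. This completes the proof of Theorem 1. ∎

### A.2 Proof of Proposition 1

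The drivers contribute at most $6N/n$ to $\|\Sigma_Q\|$. Ordinary inputs contribute at most $2/M+12\nu^2\le2/n$.

For any coefficients $\zeta$, we have $\zeta^\top H^\infty\zeta=\mathbb E\|F\|^2$, where $F=\sum_i\zeta_i\mathbb I\{w^\top x_i\ge0\}x_i$. On the target sample, the private components alone give $\lambda_Q\ge c_C^2/2\ge1/4$.

On the distinct source inputs, write $\zeta=(\beta y_A+q,\ c)$, where $q\perp y_A$ and $c$ holds the ordinary coefficients. The components of $F$ behave as follows.

- The private components contribute at least $\|c\|^2/4$ to $\mathbb E\|F\|^2$.
- By (6), the planar component contributes $q^\top(H^\circ+O(\theta))q\ge\|q\|^2/3$.
- The $u_1$-component equals $3\theta\beta+O(\|q\|+\|c\|)$.

Therefore $\zeta^\top H^\infty\zeta=\Omega(\theta^2\beta^2+\|q\|^2+\|c\|^2)$, and $\lambda_P=\Omega(\theta^2)$. Since $|y_P^\top\zeta|\le6|\beta|+\sqrt n\|c\|$, we also get

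$$y_P^\top(H_P^\infty)^{-1}y_P=\sup_\zeta\frac{(y_P^\top\zeta)^2}{\zeta^\top H^\infty\zeta}=O(\theta^{-2}+n)=O(\theta^{-2}).$$

The choice $\zeta=(y_A,0)$ has $\zeta^\top H^\infty\zeta=9\theta^2$ and gives both reverse inequalities. ∎

### A.3 Proof of Theorem 2

Here write $n=n_Q$, and let $X$ have the target inputs as columns. Put

$$\Delta=W(P)-W(0),\qquad B^2=\frac{n(1+\|\Sigma_Q\|D^2)}\delta,\qquad \tau=\frac{\lambda}{64n^2}.$$

By independence,

$$\mathbb E\big[\|\Delta^\top X\|_F^2\,\mathbb I\{\|\Delta\|_F\le D\}\big]\le n\|\Sigma_Q\|D^2,\qquad \mathbb E\|f_{W(0)}(X)\|^2\le n .$$

Let $H(0)$ be the Gram matrix formed with the empirical gate frequencies at $W(0)$. Then $\mathbb E\|H(0)-H_Q^\infty\|_F^2\le n^2/m$. Call a unit *marginal* if $|w_r(0)^\top x_i|\le\tau\kappa$ for some $i$. Given $X$, units are marginal independently, each with probability at most $n\tau$.

By (2) and the Markov and Chebyshev inequalities, the following hold except with probability $\delta$ whenever $\|\Delta\|_F\le D$:

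$$\|\Delta^\top X\|_F\le2B,\qquad \|f_{W(0)}(X)\|\le2B,\qquad \|H(0)-H_Q^\infty\|\le\lambda/4,$$

and at most $2n\tau m$ units are marginal. Since $|f_{W(P)}(x)-f_{W(0)}(x)|\le\|\Delta^\top x\|$, the initial target residual satisfies $\|e(0)\|\le5B$.

Suppose that the claimed decay holds up to step $k$. The gradient has norm at most $\sqrt n\|e\|$, so for $l\le k+1$ the fine-tuning iterates satisfy

$$\|(W_Q(l)-W(0))^\top X\|_F\le2B+20nB/\lambda\le R:=22nB/\lambda .$$

Consider the units that have a gate at time $k$ or $k+1$ different from its value at $W(0)$. By (2), their fraction is at most

$$2n\tau+\frac{2R^2}{m\kappa^2\tau^2}\le4n\tau .$$

By (4), $e(k+1)=(I-\eta\widetilde H)e(k)$, where $\widetilde H_{il}=x_i^\top x_l\,\frac1m\sum_r\chi_{ri}\mathbb I_{rl}$. We have $\|\widetilde H\|\le n$ and $\|\widetilde H-H(0)\|\le4n^2\tau=\lambda/16$. If $\lambda_Q\ge\lambda$, then $e^\top\widetilde He\ge\lambda\|e\|^2/2$, and so

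$$\|e(k+1)\|^2\le(1-\eta\lambda+\eta^2n^2)\|e(k)\|^2\le(1-\eta\lambda/4)^2\|e(k)\|^2 .$$

This closes the induction. ∎

### A.4 Proof of Corollary 1

Take

$$p=\frac\delta{n_Q},\qquad \theta=\frac{p}{2C\kappa\sqrt{mn_P\Lambda_0}},\qquad D=\frac C\theta .$$

For large $A$ we have $1/\theta\le(mn_P)^3$. Hence $\Lambda\le4\Lambda_0$, and (1) holds. By Proposition 1,

$$\|\Sigma_Q\|D^2\le\frac{4C^4(6N+2)}{p^2}\,m\kappa^2\Lambda_0\le A\,m\kappa^2\Lambda_0 .$$

Theorem 1 and Proposition 1 give the remaining claims with probability at least $1-2\delta-2pn_Q=1-4\delta$. ∎
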